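\documentclass{elsarticle}
\biboptions{authoryear}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\Y}{\mathsf{Y}}
\newcommand{\Since}{\,\mathsf{S}\,}
\newcommand{\val}{\mathsf{val}}
\newcommand{\fl}[1]{\mbox{``}{#1}\mbox{''}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\ins}{\mathsf{in}}
\newcommand{\out}{\mathsf{out}}

\begin{document}
\begin{frontmatter}

\title{Compiling Pure-Past Temporal Goals: A Trade-off Between Fluents,
Horizon, and Reachable States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how many states are reachable when a goal in Pure-Past LTL (PPLTL)
is compiled into standard planning by the technique of De Giacomo, Favorito
and Fuggitti. This number depends on how the goal is written, so we minimize
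it over all formulas that express the goal with at most $k$ additional
fluents. We give a planning problem with horizon $T$ whose goal can be
tracked by an $n$-state automaton, and we bound the number of valuations that
the additional fluents must take at a single time step. It is at most $n$ if
$k\ge n^2(T+1)$, but it is $2^{\Omega(n)}$ as soon as $T\ge 2kn^3$. For
$k\ge n^4$ it is $c^{(1\pm o(1))n}$ as $c=\min\{n,\log T/\log k\}$ grows. For
$k\ge n^2$ and long enough horizons it is exactly $n!$, and $n!$ valuations
suffice for every goal with an $n$-state counter-free automaton. In
particular, for every polynomial bound on the number of fluents, there are
problems with a polynomial-size product automaton on which every rewriting
within the bound yields exponentially many states.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A standard way to plan for a temporally extended goal is to build an
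automaton for the goal and search its product with the domain
\citep{BM06,DR18}. For goals in Pure-Past Linear Temporal Logic (PPLTL),
\citet{DFF22} showed that the automaton need not be built. Their compilation
adds at most one fluent per temporal subformula, adds no actions, and serves
both classical and fully observable nondeterministic (FOND) planning. It was
developed further by \citet{B23a,B23b}.

The compiled problem has a small description. A planner, however, works on
its reachable states, and the additional fluents may distinguish histories
that the minimal Deterministic Finite-state Automaton (DFA) identifies. In
the experiments of \citet{DFF22}, the compilation often leaves the number of
expanded nodes unchanged. One can spoil this by adding useless subformulas,
but that only shows that a goal can be written badly. We ask what happens
when it is written as well as possible. Can a PPLTL goal always be rewritten,
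with moderately many fluents, so that the compiled problem has about as few
states as the product with the minimal DFA?

We show that it cannot, and we quantify the gap. Our example has $n$ bins in
a row. An action pours a bin into a neighbor, and the goal is that after $T$
steps the initial content of the first bin is in the last one. An automaton
needs $n$ states to follow this content. Let $w(n,k,T)$ be the least number
such that some PPLTL formula for the goal, with at most $k$ additional
fluents, gives them at most that many valuations at each time step. For
$n\ge4$ and $k\ge2$ we prove the following.

\begin{itemize}
\item \emph{Short horizons.} If $k\ge n^2(T+1)$, then $w\le n$. If
$T\ge2kn^3$, then $w\ge\binom{n}{\lceil n/3\rceil}$. So, up to factors
polynomial in $n$, avoiding an exponential blow-up takes one fluent per step
of the plan.
\item \emph{Intermediate horizons.} If $k\ge n^4$ and
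$c=\min\{n,\log T/\log k\}$, then $w=c^{(1\pm o(1))n}$ as $c\to\infty$.
\item \emph{Long horizons.} If $k\ge n^2$ and $T$ is large enough in terms of
$n$ and $k$, then $w=n!$. No goal with an $n$-state counter-free DFA requires
more than $n!$ valuations.
\end{itemize}

The lower bounds are unconditional. The formula may be tailored to the
domain, may read a step counter, and may have a Boolean part of any size.

The closest earlier result is the exponential lower bound of \citet{MP90} on
cascade decompositions of automata. It concerns words of unbounded length,
whereas a planner may only meet short ones. Our main contribution is the
dependence on the horizon. We also strengthen the exponential bound, for the
cascades that correspond to PPLTL, to the exact value $n!$.

Section~\ref{sec:ppltl} recalls the logic and the compilation, and
Section~\ref{sec:problem} defines the planning problem.
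Section~\ref{sec:bases} develops the tools for the lower bounds of
Section~\ref{sec:lower}. Section~\ref{sec:upper} gives the matching
rewritings and the consequences for planners. Section~\ref{sec:discussion}
compares our results with earlier work, and Section~\ref{sec:conclusion}
concludes.

\section{Pure-Past Linear Temporal Logic}\label{sec:ppltl}

PPLTL formulas over a set $\F$ of fluents are built with Boolean connectives
and the operators $\Y$ (\emph{yesterday}) and $\mathsf S$ (\emph{since}). On
a trace $s_0s_1\cdots$ of states $s_t\subseteq\F$, the formula $\Y\phi$ holds
at $t$ if $t>0$ and $\phi$ holds at $t-1$. The formula $\phi_1\Since\phi_2$
holds at $t$ if $\phi_2$ holds at some $t'\le t$ and $\phi_1$ holds at
$t'+1,\dots,t$. A finite trace satisfies a formula if the formula holds at
its last instant.

For a goal $\varphi$, the compilation of \citet{DFF22} adds a fluent
$\fl{\Y\phi}$ whenever $\Y\phi$ is a subformula of $\varphi$, or $\phi$ is a
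subformula of the form $\phi_1\Since\phi_2$. We call these the \emph{fluents
of $\varphi$}. Given a valuation $\sigma$ of them and a state $s$, the value
$\val(\phi,\sigma,s)$ is computed recursively. Atoms are read from $s$,
formulas $\Y\phi$ are read from $\sigma$, Boolean connectives have their
usual meaning, and
\begin{equation}\label{eq:since}
\val(\phi_1\Since\phi_2,\sigma,s)=\val(\phi_2,\sigma,s)\lor
\bigl(\val(\phi_1,\sigma,s)\land\sigma(\fl{\Y(\phi_1\Since\phi_2)})\bigr).
\end{equation}
The compiled state at time $t$ is $(\sigma_t,s_t)$, where $\sigma_0$ is false
everywhere and $\sigma_{t+1}(\fl{\Y\phi})=\val(\phi,\sigma_t,s_t)$. The trace
$s_0\cdots s_t$ satisfies a subformula $\phi$ iff $\val(\phi,\sigma_t,s_t)$
holds \citep[Theorem~4]{DFF22}. The compilation uses one derived predicate
per distinct subformula, so we measure the \emph{size} of a formula by its
number of distinct subformulas.

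\section{Planning for a Token Goal}\label{sec:problem}

We write $[n]=\{1,\dots,n\}$. Logarithms are binary and $\Ent$ is Shannon
entropy. Maps act on the right, so $xfg$ is obtained from $x$ by applying $f$
and then $g$. We assume $n\ge4$ and $k\ge2$ unless stated otherwise.

\paragraph{Domain}
The domain $\D_{n,T}$ has the actions $\mathit{wait}$ and
$\mathit{pour}(p,p')$, for $p,p'\in[n]$ with $|p-p'|=1$. A state records, in
binary, the time $t\in\{0,\dots,T\}$ and the last action, which is
$\mathit{wait}$ at time $0$. All actions are applicable while $t<T$. A
\emph{word} is a sequence of actions.

\paragraph{Goal}
Each word $u$ induces a map $\theta(u)$ on the bins $[n]$: the action
$\mathit{pour}(p,p')$ sends $p$ to $p'$ and fixes the other bins, and
$\mathit{wait}$ fixes all bins. A \emph{token} starts in bin $1$, so after
$u$ it is in bin $1\theta(u)$. The goal is that $t=T$ and the token is in bin
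$n$. The product of the domain with the $n$-state automaton that follows the
token has at most $2n^2(T+1)$ states.

\begin{definition}
A PPLTL formula \emph{expresses the goal} if, among the traces of $\D_{n,T}$,
it is satisfied by exactly those that achieve the goal. Its \emph{width} is
the maximum, over $t\le T$, of the number of reachable valuations $\sigma_t$.
We let $w(n,k,T)$ be the least width of a formula with at most $k$ fluents
that expresses the goal, or $\infty$ if there is none.
\end{definition}

Let $O_n$ be the monoid of order-preserving maps from $[n]$ to $[n]$. Clearly
$\theta(u)\in O_n$. The converse is classical \citep{Howie71}, and we need it
with a bound on the length.

\begin{lemma}\label{lem:generate}
Every order-preserving map from a nonempty subset of $[n]$ into $[n]$ is the
restriction of $\theta(u)$ for a word $u$ of length $n^2$.
\end{lemma}
\begin{proof}
Extend the map to some $f\in O_n$. First take the bins $p$ with $pf>p$ in
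decreasing order, and pour each one step by step into $pf$. Then do the same
for the bins with $pf<p$, in increasing order. Since $f$ preserves order, no
other content is picked up on the way. This takes fewer than $n^2$ actions,
and we pad with $\mathit{wait}$.
\end{proof}

\section{Theoretical Bases for Counting Valuations}\label{sec:bases}

We rely on three observations: (\emph{i}) information flows through the
fluents of a formula in one direction only; (\emph{ii}) as a result, an
initial segment of the fluents must at some point follow a large \emph{set}
of bins; (\emph{iii}) unless an update erases information, the old valuation
can be read off the new one without knowing the update.

A \emph{configuration} is a vector $x\in\{0,1\}^k$, and a \emph{prefix} is an
initial segment of one.

\begin{definition}
A map $f$ on configurations is a \emph{cascade map} if, for every $d\in[k]$
and every prefix $q$ of length $d-1$, either $(xf)_d=x_d$ for all $x$
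extending $q$, or $(xf)_d$ is the same for all $x$ extending $q$. We say that
$f$ \emph{keeps} the bit at $q$ in the first case and \emph{overwrites} it in
the second.
\end{definition}

Cascade maps act on the prefixes of each length, and they are closed under
composition. To define one, it suffices to check the condition on the
configurations that are actually used, since it can then be extended prefix
by prefix. The next lemma is the known correspondence between past operators
and cascades of flip-flops \citep{MP90,Ronca23}, stated for the compilation.

\begin{lemma}\label{lem:cascade}
\emph{(a)} The fluents of a PPLTL formula can be ordered so that, for each
state $s_t$, the update from $\sigma_t$ to $\sigma_{t+1}$ is a cascade map.

\emph{(b)} Suppose that a configuration of $k$ bits is updated, from a fixed
initial value, by a cascade map $f_s$ for each state $s$ of a trace. Then
every condition on the last state and the final configuration is defined by a
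PPLTL formula with at most $k$ fluents, whose valuation $\sigma_t$ is a fixed
function of the configuration after $s_0\cdots s_{t-1}$.
\end{lemma}
\begin{proof}
(a) Order the fluents $\fl{\Y\phi}$ by the length of $\phi$. The value
$\val(\phi,\sigma,s)$ depends only on $s$, on earlier fluents and, if $\phi$
is a since formula, on $\fl{\Y\phi}$ itself. By~\eqref{eq:since}, this last
dependence is monotone, and a monotone function of one bit is constant or the
identity.

(b) By complementing bits, assume that the initial configuration is zero. Put
$\chi_d=(\lnot\mathit{zero}_d)\Since\mathit{one}_d$. Here $\mathit{zero}_d$
and $\mathit{one}_d$ are Boolean combinations of $\F$ and
$\Y\chi_1,\dots,\Y\chi_{d-1}$ saying that bit $d$ is overwritten by $0$ and
by $1$, respectively. By~\eqref{eq:since} and induction on time, $\chi_d$ is
the current value of bit $d$. The required formula is a Boolean combination
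of $\F$ and the $\chi_d$, and its fluents are among the $\fl{\Y\chi_d}$.
\end{proof}

Until the end of Section~\ref{sec:lower}, fix a formula with at most $k$
fluents that expresses the goal. Order its fluents as in
Lemma~\ref{lem:cascade}, and pad with constant bits to get exactly $k$. The
\emph{configuration after $t$ actions} is $\sigma_{t+1}$, and $R_t$ is the
set of all such configurations. Thus the width is at least $|R_t|$ for every
$t<T$. A word $u$ started at a given time acts by a cascade map, which we
write as $x\mapsto xu$.

For $t\le T-n$, each $x\in R_t$ determines the bin $\lambda_t(x)$ of the
token. Indeed, suppose that two words of length $t$ reach $x$ with the token
in bins $p<p'$. Extend both by pouring $p'$ step by step into $n$ and then
waiting until time $T$. The final compiled states coincide, but only the
second trace achieves the goal, which is impossible.

For a prefix $q$, let
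$K_t(q)=\{\lambda_t(x):x\in R_t\text{ extends }q\}$ be the set of bins that
it leaves possible. Whenever $t+|u|\le T-n$, we have
\begin{equation}\label{eq:know}
K_t(q)\,\theta(u)\subseteq K_{t+|u|}(qu).
\end{equation}

\begin{lemma}\label{lem:mark}
Let $2\le m\le n$, $W\ge1$ and $T\ge2n+knW$. There are a time $t\le T-n-W$
and a prefix $q$ such that $S=K_t(q)$ satisfies $m\le|S|\le2m-2$, and
\[K_{t+|u|}(qu)=S\,\theta(u)\]
for every word $u$ with $|u|\le W$ and $\theta(u)$ injective on $S$.
\end{lemma}
\begin{proof}
For $n\le t\le T-n$, let $\kappa_t(d)$ be the largest size of $K_t(q)$ over
prefixes $q$ of length $d$. Then $\kappa_t(0)=n$, $\kappa_t(k)=1$ and
$\kappa_t(d)\le2\kappa_t(d+1)$. Let $d_t$ be the largest $d$ with
$\kappa_t(d)\ge m$, and let $i_t=\kappa_t(d_t)$. Then $d_t<k$ and
$m\le i_t\le2m-2$.

Applying~\eqref{eq:know} to $\mathit{wait}$ shows that $\kappa_t(d)$ is
nondecreasing in $t$. Hence the pair $(d_t,i_t)$ is lexicographically
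nondecreasing. It takes fewer than $kn$ values, so it is constant on some
interval $[t,t+W]\subseteq[n,n+knW]$. Take $q$ of length $d_t$ with
$|K_t(q)|=i_t$. For $u$ as in the statement, the left side
of~\eqref{eq:know} has $i_t$ elements and the right side has at most $i_t$.
\end{proof}

Finally, we make observation (\emph{iii}) precise. For a random prefix $Z$ of
a fixed length $d\le k$, let $Z_{\le j}$ be its first $j$ bits and put
\[\Psi(Z)=\sum_{j=1}^{d}\Ent(Z_{\le j}).\]
Then $0\le\Psi(Z)\le k^2$, and $\Psi(Zf)\le\Psi(Z)$ for every cascade map
$f$. We say that $Z$ is \emph{recoverable from $Z'$ with error $\varepsilon$}
if some function of $Z'$ equals $Z$ with probability at least
$1-\varepsilon$.

\begin{lemma}\label{lem:decode}
Let $V$ be a random cascade map independent of $Z$. If
$\Psi(Z)-\Psi(Zv)\le\varepsilon^2/k$ for every value $v$ of $V$, then $Z$ is
recoverable from $ZV$ with error $\varepsilon$.
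\end{lemma}
\begin{proof}
Let $q$ range over the prefixes of length less than $d$ that $Z$ extends with
probability $\pi_q>0$. Let $\beta_q\le1/2$ be the conditional probability of
the less likely value of the next bit of $Z$, and let $\rho_q$ be the
probability that $V$ overwrites at $q$. For a fixed $v$,
\begin{align*}
\Ent(Z_{\le j})-\Ent((Zv)_{\le j})
&=\Ent\bigl(Z_{\le j}\mid(Zv)_{\le j}\bigr)
\ge\Ent\bigl(Z_j\mid Z_{\le j-1},(Zv)_{\le j}\bigr)\\
&\ge\sum_{|q|=j-1,\ v\text{ overwrites at }q}\pi_q\beta_q .
\end{align*}
The last step holds because such a $q$ determines $(Zv)_{\le j}$, and a bit
with probabilities $\beta_q$ and $1-\beta_q$ has entropy at least $\beta_q$.
Summing over $j$ and averaging over $v$ gives
$\sum_q\pi_q\beta_q\rho_q\le\varepsilon^2/k$.

Now guess $Z$ from left to right. Having guessed $q$, take the likelier next
bit if $\beta_q\le\rho_q$, and otherwise copy the next bit of $ZV$. A copied
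bit can be the first error only if $Z$ extends $q$ and $V$ overwrites at $q$.
So, by independence, the first error occurs at $q$ with probability at most
$\pi_q\min\{\beta_q,\rho_q\}\le\pi_q\sqrt{\beta_q\rho_q}$. Since
$\sum_q\pi_q\le k$, the Cauchy--Schwarz inequality bounds the sum of these
probabilities by $\varepsilon$.
\end{proof}

\section{Lower Bounds for PPLTL Goals}\label{sec:lower}

\subsection{Short Horizons}

\begin{theorem}\label{th:short}
If $T\ge2kn^3$, then $|R_t|\ge\binom{n}{\lceil n/3\rceil}$ for some
$t\le T-n$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:mark} with $m=\lceil n/3\rceil$ and $W=n^2$. By
Lemma~\ref{lem:generate}, words $u$ of length $n^2$ map $S$ onto every set of
$|S|$ bins, and different sets give different prefixes $qu$. Hence
$|R_{t+W}|\ge\binom{n}{|S|}$, where $m\le|S|\le2m-2\le n-m$.
\end{proof}

\subsection{Intermediate Horizons}

With more time, we can force the configuration to remember a whole sequence
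of sets. We spread $S$ over the bins in $c$ random stages. Whenever the later
stages would erase what happened earlier, we perform that erasure in advance,
by a word that brings the relevant bins back to their places. Each such step
lowers $\Psi$, so it is needed only polynomially often per stage.

\begin{theorem}\label{th:middle}
Let $c$ be an integer with $2\le c\le n$. If $T\ge(kn)^{4c}$, then for some
$t\le T-n$,
\[|R_t|\ge\Bigl(\frac{c}{100\log c}\Bigr)^{n}.\]
\end{theorem}
\begin{proof}
We may assume $c>100\log c$, and in particular $\log c\ge4$. Put
$L_\ell=2n^2(kn)^{4(c-\ell)}$ for $\ell\in[c]$. Since $2n+knL_1\le(kn)^{4c}$,
Lemma~\ref{lem:mark} applies with $W=L_1$ and $m=\lceil n/\log c\rceil$. It
gives a time $t$, a prefix $q$ and a set $S$. Write $i=|S|$ and $h=n-i$, so
that
\[n/\log c\le i\le2n/\log c\qquad\text{and}\qquad h\ge n/2.\]
Choose integers $i=m_0\le m_1\le\dots\le m_c=n$ whose differences
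$g_\ell=m_\ell-m_{\ell-1}$ are at most $\lceil h/c\rceil\le2h/c$.

Let $F_\ell\colon[m_{\ell-1}]\to[m_\ell]$, for $\ell\in[c]$, be independent,
uniformly random increasing injections, and let
$S_\ell=[m_0]F_1\cdots F_\ell$. By Lemma~\ref{lem:generate}, there is a word
$a_\ell$ of length $n^2$, depending only on $F_\ell$, that acts as $F_\ell$
on $[m_{\ell-1}]$. There is also a fixed word $a_0$ of length $n^2$ that maps
$S$ onto $[m_0]$. An \emph{$\ell$-loop} is a non-random word that fixes each
bin of $[m_\ell]$. Given an $\ell$-loop $u_\ell$ for each $\ell$, define
\[Z_\ell=q\,a_0\,a_1u_1\cdots a_\ell u_\ell,\]
where the word is started at time $t$. Its length is not random. So that all
words have an action, let steps after time $T$ leave configurations
unchanged.

\medskip\noindent\emph{Claim.} For every $\ell\in[c]$ and all loops
$u_1,\dots,u_{\ell-1}$, there are loops $u_\ell,\dots,u_c$ such that each of
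$Z_\ell,\dots,Z_c$ is recoverable from $Z_c$ with error $n^{-2}$, and
\[|u_\ell\,a_{\ell+1}u_{\ell+1}\cdots a_cu_c|+2n^2\le L_\ell.\]

We use downward induction on $\ell$. For $\ell=c$, take $u_c$ empty. For
$\ell<c$, start with $u_\ell$ empty and repeat the following step. Obtain
$u_{\ell+1},\dots,u_c$ from the induction hypothesis for the current
$u_1,\dots,u_\ell$, and let $V=a_{\ell+1}u_{\ell+1}\cdots a_cu_c$. Then $V$
is independent of $Z_\ell$, its length is at most $L_{\ell+1}-n^2$, and
$Z_c=Z_\ell V$. If $Z_\ell$ is recoverable from $Z_c$ with error $n^{-2}$,
stop. Otherwise, Lemma~\ref{lem:decode} gives a value $v$ of $V$ with
\[\Psi(Z_\ell v)<\Psi(Z_\ell)-1/(kn^4).\]
The map $\theta(v)$ is injective on $[m_\ell]$, so there is a word $\bar v$
of length $n^2$ such that $v\bar v$ is an $\ell$-loop. Replace $u_\ell$ by
$u_\ell v\bar v$.

Each replacement lowers $\Psi(Z_\ell)$ by more than $1/(kn^4)$, so there are
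fewer than $k^3n^4$ of them. Each lengthens $u_\ell$ by at most $L_{\ell+1}$.
When we stop, $|u_\ell V|+2n^2\le(k^3n^4+1)L_{\ell+1}\le L_\ell$, which
proves the claim.

\medskip
Take the loops given by the claim for $\ell=1$. The word defining $Z_\ell$
has length at most $W$ and maps $S$ injectively onto $S_\ell$. By
Lemma~\ref{lem:mark}, $Z_\ell$ determines $S_\ell$. Hence
$\mathbf S=(S_1,\dots,S_c)$ is recoverable from $Z_c$ with error
$c/n^2\le1/n$. The tuple $(F_1,\dots,F_c)$, and therefore $\mathbf S$, takes
at most $n!$ values. By Fano's inequality,
\begin{equation}\label{eq:fano}
\Ent(Z_c)\ge\Ent(\mathbf S)-1-\tfrac1n\log n!\ge\Ent(\mathbf S)-n.
\end{equation}

It remains to estimate $\Ent(\mathbf S)$. Color each bin with the least
$\ell\ge0$ such that it belongs to $[m_\ell]F_{\ell+1}\cdots F_c$. This is a
bijection between tuples $(F_1,\dots,F_c)$ and colorings with class sizes
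$i,g_1,\dots,g_c$, so the coloring $C$ is uniform. The bins of color $0$ form
$S_c$. Thus
\[
\Ent(C\mid S_c)=\log\frac{h!}{\prod_\ell g_\ell!}
\ge\log\frac{(h/3)^h}{(2h/c)^h}=h\log\frac c6 .
\]
The bins of color $0$ cut the others into \emph{gaps}, of lengths
$\gamma_0,\dots,\gamma_i$. The set $S_\ell$ lists the ranks of the bins of
color $0$ among those of color at most $\ell$. So $\mathbf S$ determines how
often each color occurs in each gap, and
\[
\Ent(C\mid\mathbf S)\le\mathbb E\sum_j\log\gamma_j!
\le h\,\mathbb E\log\gamma,
\]
where $\gamma$ is the length of the gap containing a uniformly random bin of
nonzero color. View $C$ as a random ordering of $n$ labeled colored items.
Two given items of nonzero color share a gap with probability $2/(i+2)$.
Hence $\mathbb E\gamma\le1+2h/i\le2n/i\le2\log c$. By Jensen's inequality,
and since $i\log c\le2n$,
\[
\Ent(\mathbf S)\ge\Ent(C\mid S_c)-\Ent(C\mid\mathbf S)
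\ge h\log\frac{c}{12\log c}\ge n\log\frac{c}{12\log c}-2n .
\]
With~\eqref{eq:fano}, this gives $\Ent(Z_c)\ge n\log\bigl(c/(96\log c)\bigr)$.
The values of $Z_c$ are prefixes of equal length of configurations reached at
one time, which is at most $t+W\le T-n$. The theorem follows.
\end{proof}

\subsection{Long Horizons}

Theorem~\ref{th:middle} loses a factor $(O(\log c))^n$. When time is not a
concern, a different argument loses nothing. We first give its algebraic
form.

\begin{definition}
For $n\ge1$, an \emph{$n$-system} consists of a nonempty set $X$ of
configurations, a finite semigroup $M$ acting on $X$ by restrictions of
cascade maps, a surjective homomorphism $\theta\colon M\to O_n$, and a map
$\lambda\colon X\to[n]$ with $\lambda(xu)=\lambda(x)\theta(u)$ for all
$x\in X$ and $u\in M$.
\end{definition}

\begin{lemma}\label{lem:system}
Every $n$-system has $|X|\ge n!$.
\end{lemma}
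\begin{proof}
Let $\delta(x,y)$ be the first position at which $x$ and $y$ differ, or
$\infty$ if $x=y$. Say that $u\in M$ \emph{holds} $x$ if $xu=x$ and
$\delta(x,yu)=\delta(x,y)$ for all $y\in X$. Call $f\in O_n$ \emph{inward}
for a bin $b$ if $f$ is not the identity, $pf\ge p$ for all $p\le b$, and
$pf\le p$ for all $p\ge b$. Call $x$ \emph{rigid} if no $u$ that holds $x$
has $\theta(u)$ inward for $\lambda(x)$. We show by induction on $n$ that
there are at least $n!$ rigid configurations. For $n=1$, all configurations
are rigid, so let $n\ge2$.

For $h\in[n]$, let $\ins_h\colon[n-1]\to[n]$ be the increasing injection that
misses $h$. For $j\in[n-1]$, let $\out_j\colon[n]\to[n-1]$ be the
order-preserving surjection that merges $j$ and $j+1$. Then $\ins_h\out_j$ is
the identity if $j\in\{h-1,h\}$. The maps in $O_n$ of rank $n-1$, that is,
with $n-1$ values, are the products $\out_j\ins_h$.

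\medskip\noindent\emph{A smaller system.}
Let $\Phi(u)$ be the total number of distinct prefixes of elements of $Xu$.
Multiplying $u$ on either side cannot increase $\Phi$. Choose $u$ minimizing
$\Phi$ subject to $\theta(u)$ having rank $n-1$. Multiply $u$ on both sides
so that its image under $\theta$ becomes $\out_{n-1}$, and take an idempotent
power. This gives an idempotent $e$ that also attains the minimum, with
$\theta(e)=\out_{n-1}$. Then $X'=Xe$ and $eMe$ form an $(n-1)$-system, in
which we restrict the maps $\theta(\cdot)$ to $[n-1]$.

Call $v\in M$ an \emph{$h$-embedding} if $\theta(v)$ agrees with $\ins_h$ on
$[n-1]$. Then $\theta(ev)$ has rank $n-1$, so $\Phi(ev)=\Phi(e)$. Thus $v$ is
injective on the prefixes of elements of $X'$. Consequently, for distinct
$x,y\in X'$ and $d=\delta(x,y)$,
\begin{equation}\label{eq:iso}
\delta(xv,yv)=d\qquad\text{and}\qquad(xv)_d=x_d ,
\end{equation}
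where the second equality holds because $v$ cannot overwrite this bit. It
follows that, for $x,y\in X'$ and any two embeddings $v,v'$,
\begin{equation}\label{eq:distinct}
xv=yv'\quad\text{implies}\quad x=y.
\end{equation}
For each $j\in[n-1]$, fix $r_j\in Me$ with $\theta(r_j)=\out_j$. If $v$ is an
$h$-embedding and $j\in\{h-1,h\}$, then $vr_j$ and $e$ are both
$n$-embeddings, and $y(vr_j)=(yvr_j)e$. So~\eqref{eq:distinct} yields
\begin{equation}\label{eq:back}
y\,v\,r_j=y\qquad\text{for all }y\in X'.
\end{equation}

Fix $x\in X'$ that is rigid in the smaller system, and let $b=\lambda(x)$. By
induction and~\eqref{eq:distinct}, it suffices to find $n$ distinct rigid
configurations of the form $xv$, with $v$ an embedding.

\medskip\noindent\emph{Different values of $h$ give different configurations.}
Suppose that $xv=xv'$, for an $h$-embedding $v$ and an $h'$-embedding $v'$
with $h<h'$. Let $y\in X'\setminus\{x\}$ and $d=\delta(x,y)$.
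By~\eqref{eq:iso}, both $yv$ and $yv'$ first differ from $xv$ at $d$, so they
agree on their first $d$ bits. Comparing bins gives
$b\,\ins_h=b\,\ins_{h'}$, which leaves two cases.
\begin{itemize}
\item $b\ge h'$. By~\eqref{eq:back}, $xvr_{h'}=xv'r_{h'}=x$, and $yvr_{h'}$
agrees with $yv'r_{h'}=y$ on its first $d$ bits. So $evr_{h'}$ holds $x$ in
the smaller system. It acts on $[n-1]$ as $\ins_h\out_{h'}$, which raises
$h,\dots,h'-1$ by one and fixes the rest. This map is inward for $b$.
\item $b<h$. In the same way, $ev'r_{h-1}$ holds $x$. It acts as
$\ins_{h'}\out_{h-1}$, which lowers $h,\dots,h'-1$ by one and fixes the rest.
This map is inward for $b$.
\end{itemize}
Both cases contradict the rigidity of $x$.

\medskip\noindent\emph{Every value of $h$ gives a rigid configuration.}
Let $h^*=h+1$ if $h\le b$, and $h^*=h-1$ otherwise. Thus $h^*$ is the
neighbor of $h$ in the direction of $b\,\ins_h$. Let $j=\min\{h,h^*\}$.
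Choose an $h$-embedding $v$ and an $h^*$-embedding $v^*$ that maximize
$\delta(xv,xv^*)$, which is finite by the previous step. Put $z=xv$ and
$z^*=xv^*$. Suppose that $z$ is not rigid, so that some $g$ holds $z$ and
$\theta(g)$ is inward for $\lambda(z)=b\,\ins_h$.

For $y\in X'\setminus\{x\}$ and $d=\delta(x,y)$, both $yv$ and $yvg$ first
differ from $z$ at $d$, so they agree on their first $d$ bits.
By~\eqref{eq:back}, $evgr_j$ therefore holds $x$ in the smaller system. It
acts as $\ins_h\theta(g)\out_j$, which is either inward for $b$ or the
identity. As $x$ is rigid, it is the identity.

Since $\out_j$ merges only $h$ and $h^*$, the map $\theta(g)$ fixes every bin
outside $\{h,h^*\}$ and sends $h^*$ into $\{h,h^*\}$. Being inward, it fixes
$h^*$ and moves $h$ toward $\lambda(z)$. Being order-preserving, it sends $h$
to $h^*$. Hence $v^*g$ is an $h$-embedding. But $g$ holds $z$, so $z^*g$ and
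$z^*$ first differ from $z$ at the same position. Thus
$\delta(xv^*g,xv^*)>\delta(z,z^*)$, contradicting the choice of $v$ and
$v^*$.
\end{proof}

\begin{theorem}\label{th:long}
If $T$ is large enough in terms of $n$ and $k$, then $|R_t|\ge n!$ for some
$t\le T-n$.
\end{theorem}
\begin{proof}
For multiples $t<t'\le T-n$ of $n^2$, let $M(t,t')$ be the set of pairs
$(f,\theta(u))$, where $u$ is a word of length $t'-t$ and $f$ is its cascade
map when started at time $t$. The number of possible sets is bounded in terms
of $n$ and $k$. By Ramsey's theorem, for large $T$ there are $t_1<t_2<t_3$
with $M(t_1,t_2)=M(t_2,t_3)=M(t_1,t_3)$. Call this set $M$. Then $MM=M$, so
$M$ is a semigroup, and it projects onto $O_n$ by Lemma~\ref{lem:generate}.
The pairs $(x,\lambda_{t_2}(x))$ with $x\in R_{t_2}$ are obtained by applying
$M$ to the corresponding pairs at time $t_1$, so they are closed under $M$.
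Hence $R_{t_2}$ and $M$ form an $n$-system, and Lemma~\ref{lem:system}
applies.
\end{proof}

\section{Rewriting PPLTL Goals}\label{sec:upper}

We now construct formulas that meet the lower bounds. Both constructions
maintain nested sets that contain the current state of the automaton, and
they store each set relative to the next larger one.

\begin{theorem}\label{th:blocks}
For every integer $c\ge1$, if $k\ge cn^2(T^{1/c}+1)$, then
$w(n,k,T)\le n\,c^n$. The formula can be chosen of size polynomial in $k$ and
$\log T$.
\end{theorem}
\begin{proof}
Let $B=\lfloor T^{1/c}\rfloor+1$, so that $T<B^c$. At time $t$, for
$0\le\ell<c$, let $A_\ell$ be the image of $[n]$ under the actions executed
after time $B^\ell\lfloor t/B^\ell\rfloor$. Let $A_c$ contain just the bin of
the token. Then $[n]=A_0\supseteq A_1\supseteq\dots\supseteq A_c$, and there
are at most $n\,c^n$ such chains.

We encode the chain in levels $1,\dots,c$, in this order. Level $\ell$ has an
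$n$-bit register for each pair $(j,r)$ with $0\le j<B$ and $0\le r<n$, in
lexicographic order. The \emph{active} register is given by
$j=\lfloor t/B^{\ell-1}\rfloor\bmod B$ and $r=n-|A_{\ell-1}|$. It holds the
set of ranks of the elements of $A_\ell$ within $A_{\ell-1}$. All other
registers are zero. This takes $cBn^2\le k$ bits, which are initialized on
reading the state at time $0$.

Consider level $\ell$ in the step from $t$ to $t+1$. The time, the action and
the earlier levels determine the old and the new $A_{\ell-1}$, and hence the
old and the new active register. If $B^\ell$ divides $t+1$, then $\ell<c$ and
the new sets $A_{\ell-1}$ and $A_\ell$ are both $[n]$, so we overwrite the
whole level. Otherwise, $A_\ell$ is replaced by its image under the action,
and $(j,r)$ does not decrease.
\begin{itemize}
\item If $(j,r)$ stays the same, the action maps the old $A_{\ell-1}$
bijectively onto the new one. Ranks are preserved, so we keep all bits.
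\item If $(j,r)$ increases, we overwrite the old register by zero. We
overwrite the new one by a value computed from the old one, which precedes
it.
\end{itemize}
So the updates are cascade maps, and Lemma~\ref{lem:cascade}(b) gives the
formula. All conditions are computable in polynomial time, so they have
polynomial-size circuits. Such circuits are Boolean formulas with
polynomially many distinct subformulas.
\end{proof}

A DFA is \emph{counter-free} if every word that maps a set of states onto
itself fixes that set pointwise. The minimal DFA of a PPLTL formula is
counter-free, since PPLTL defines the star-free languages \citep{MP71,DDFR20}.
The next construction adapts the decomposition of \citet{Zeiger67}.

\begin{theorem}\label{th:factorial}
Every goal recognized by a counter-free DFA with $n$ states is defined by a
PPLTL formula with at most $n!$ reachable valuations in total. Moreover, the
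goal on $\D_{n,T}$ is expressed by a formula of width at most $n!$, with
fewer than $n^2$ fluents and size polynomial in $n$ and $\log T$.
\end{theorem}
\begin{proof}
Order the set $Q$ of states. We maintain a chain
$Q=A_n\supset\dots\supset A_1$ with $|A_j|=j$, where $A_1$ contains the
current state. There are $n!$ such chains. On a letter $s$, put $A'_n=Q$ and
continue for $j=n,\dots,2$ as follows. If $A_js=A'_j$, let
$A'_{j-1}=A_{j-1}s$. Otherwise, obtain $A'_{j-1}$ from $A'_j$ by deleting its
least element outside $A_js$. By induction, $|A'_j|=j$ and
$A_js\subseteq A'_j$ for all $j$.

Put two $j$-sets in the same \emph{class} if words map each onto the other.
All words that map a set onto a given set of its class induce the same
bijection, because following them by a fixed word that leads back gives the
identity. We can therefore number the elements of each $j$-set by
$1,\dots,j$, so that these bijections preserve numbers.

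For each $j\ge2$, each class $C$ of $j$-sets and each $r\in[j]$, use a bit
saying that $A_j\in C$ and that the element of $A_j\setminus A_{j-1}$ has
number $r$. Order the bits by decreasing $j$. For equal $j$, put each class
before the other classes reachable from it. The letter and the bits for sizes
above $j$ determine $A_j$ and $A'_j$. The bits of $C$ are then updated as
follows.
\begin{itemize}
\item If $A'_j\notin C$ or $A_js\ne A'_j$, their new values are already
determined, and we overwrite them.
\item If $A_js=A'_j\in C$ and $A_j\in C$, we keep them.
\item If $A_js=A'_j\in C$ and $A_j\notin C$, the class of $A_j$ precedes $C$.
Its bits determine $A_{j-1}$, so we can overwrite.
\end{itemize}
Lemma~\ref{lem:cascade}(b) gives the formula.

The automaton that follows the token is order-preserving, and hence
counter-free. By Lemma~\ref{lem:generate}, its $j$-sets form a single class,
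and we can number their elements by rank. This takes $2+\dots+n<n^2$ bits,
with conditions computable in polynomial time. We conjoin the propositional
test $t=T$.
\end{proof}

Putting the bounds together, we obtain the trade-off.

\begin{corollary}[Trade-off]\label{cor:main}
\mbox{}
\begin{enumerate}
\item If $k\ge n^2(T+1)$, then $w(n,k,T)\le n$. If $T\ge2kn^3$, then
$w(n,k,T)\ge\binom{n}{\lceil n/3\rceil}$.
\item If $k\ge n^4$ and $c=\min\{n,\log T/\log k\}$, then
$w(n,k,T)=c^{(1\pm o(1))n}$ as $c\to\infty$.
\item If $k\ge n^2$ and $T$ is large enough in terms of $n$ and $k$, then
$w(n,k,T)=n!$.
\item Among goals with an $n$-state counter-free DFA, the worst-case number
of reachable valuations of the best PPLTL formula is exactly $n!$.
\end{enumerate}
\end{corollary}
\begin{proof}
Item~1 follows from Theorem~\ref{th:blocks} with $c=1$ and
Theorem~\ref{th:short}. Item~3 follows from Theorems~\ref{th:long}
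and~\ref{th:factorial}.

For the lower bound in item~2, note that $(kn)^4\le k^5$, and apply
Theorem~\ref{th:middle} with $\lfloor c/5\rfloor$. For the upper bound, use
Theorem~\ref{th:factorial} if $c=n$. Otherwise $T=k^c$, and we apply
Theorem~\ref{th:blocks} with $8\lceil c\rceil$. This requires at most
$16n^3k^{1/8}\le16k^{7/8}$ fluents, which is at most $k$ for large $c$
because $k\ge c^4$. The width is at most $n(8\lceil c\rceil)^n$.

For item~4, the upper bound is Theorem~\ref{th:factorial}. The goal ``the
token is in bin $n$'', with no reference to time, has an $n$-state
counter-free DFA. If $\varphi$ defines it, then $\varphi\land(t=T)$ expresses
the goal on $\D_{n,T}$ with the same fluents, for every $T$. Now apply
Theorem~\ref{th:long}.
\end{proof}

These states matter to planners. To cover FOND planning, consider the variant
of $\D_{n,T}$ in which the environment chooses the first $T-n+1$ actions, as
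the outcomes of a single nondeterministic action. It has the same traces. It
also has a strong solution, which uses the last $n-1$ steps to pour from left
to right.

\begin{corollary}\label{cor:planners}
Let $\alpha\ge2$ be an integer and $T=2n^{\alpha+3}$. The product of
$\D_{n,T}$ with the token automaton has $O(n^{\alpha+5})$ states, and the
goal is expressed by a polynomial-size formula with fewer than $n^2$ fluents.
However, after compiling any formula with at most $n^\alpha$ fluents that
expresses the goal, there are at least
$\binom{n}{\lceil n/3\rceil}=2^{\Omega(n)}$ states that are
\begin{enumerate}
\item expanded by A$^*$, for every nonnegative heuristic that strictly
underestimates the goal distance of all solvable non-goal states;
\item reachable under every strong or strong-cyclic solution of the
nondeterministic variant.
\end{enumerate}
\end{corollary}
\begin{proof}
The small formula comes from Theorem~\ref{th:factorial}.
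Theorem~\ref{th:short} gives the required number of compiled states, at a
time no later than $T-n+1$. Every reachable state at a time $t\le T-n+1$ has
goal distance exactly $T-t$, so its $f$-value is less than $T$. Goal states
have $f$-value at least $T$, so A$^*$ expands all these states first. In the
variant, no solution stops before time $T$, and the environment can produce
each of them.
\end{proof}

\section{Discussion}\label{sec:discussion}

Our results are consistent with those of \citet{DFF22}, who bound the size of
the compiled description. What we bound is the gain that can come from
preprocessing the goal. The only structural property of the compilation used
in the lower bounds is Lemma~\ref{lem:cascade}(a), so they apply to every
variant that updates its fluents by cascade maps. They do not apply when the
additional fluents may depend on each other cyclically, since
$\lceil\log n\rceil$ such fluents can store the bin of the token. Nor do they
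bound the running time of every planner, since a sharp heuristic or a compact
policy representation can avoid listing states. The first item of
Corollary~\ref{cor:planners} follows the almost perfect heuristics of
\citet{HR08}.

\citet{MP90} give exponential upper and lower bounds on the size of the
cascade decomposition of \citet{KR65}; see also \citet{Maler10}. Their hard
example, an elevator, is order-preserving like ours. The idea of attaching a
set of possible states to a partial configuration, which we use in
Lemma~\ref{lem:mark}, comes from this line of work. Their decompositions also
allow permutation components, which PPLTL does not provide and which
Theorems~\ref{th:middle} and~\ref{th:long} do not cover. To our knowledge,
neither the dependence on the horizon nor the exact value $n!$ has been
published.

\citet{Zeiger67} decomposes an automaton by excluding states one after
another. \citet[Theorem~6.1]{Zimmermann20} gives an exposition of the version
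with $n-1$ permutation-reset components. Theorem~\ref{th:factorial} is this
classical construction, encoded so that passing to flip-flops creates no new
reachable configurations. Lemma~\ref{lem:system} shows that it is optimal in
the worst case, without even a constant factor to spare.

\citet{BGMM25} study the languages recognized by cascades of reset automata,
including hierarchies based on the number of components. That number
corresponds to our $k$. The trade-off shows that it must be considered
together with the number of reachable configurations: at a fixed horizon,
more fluents can mean exponentially fewer states.

\citet{BBG96} track past formulas to handle non-Markovian rewards, and
\citet{TGSPK06} compare the state spaces produced by several such methods.
There the formulas are given, whereas we minimize over them.

Finally, two of our techniques are familiar from other settings. Splitting
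time into nested blocks is a standard way to simulate an automaton for a
bounded number of steps \citep{LF80}. The iteration in
Theorem~\ref{th:middle} resembles the entropy arguments used for regularity
lemmas \citep{Tao06}.

\section{Conclusion}\label{sec:conclusion}

We have shown that compiling PPLTL goals without building the DFA can have a
cost in reachable states that no rewriting with few fluents removes. For a
goal tracked by $n$ states, the cost is exponential once the horizon exceeds
the number of fluents by a factor $2n^3$. With at least $n^4$ fluents, it
then grows as $(\log T/\log k)^{(1\pm o(1))n}$ until the base reaches $n$,
and it settles at exactly $n!$.

We leave open whether the factor $\log c$ in Theorem~\ref{th:middle} can be
removed, and how long the horizon must be for $n!$ to be attained exactly. It
would also be useful to characterize the goals that have a small PPLTL
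formula whose number of valuations is polynomial in the size of their minimal
DFA.

\end{document}
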